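# An Elementary Proof of Asymptotic Validity for Adaptive Fully Sequential Selection Procedures with Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully sequential selection procedures discard inferior systems as simulation output accumulates. Tsai, Luo, Jiang and Yeh showed that such a procedure, with control coefficients and sample variances updated along the way, attains its nominal probability of correct selection as the indifference-zone parameter tends to zero. Their proof uses Donsker's theorem, a continuity theorem for exit times and Fabian's formula for Brownian motion. We give a short proof that needs none of these. We let the random walk behind a pairwise comparison run on to the tip of the triangular continuation region. Its limiting law there is both a normal law and a mixture of normal laws, and comparing the density at $y$ and $-y$ gives the error probability. The setting is the original one: independent replications with finite variances, laws fixed up to location, and a slowly growing first stage. The proof covers linear controls with a nonsingular covariance matrix. It covers nonlinear controls under the Lipschitz, convergence and positive-residual-variance conditions on which the original proof relies.

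**Keywords:** ranking and selection; adaptive control variates; asymptotic validity; triangular continuation region; characteristic functions

## 1 Introduction

Ranking and selection asks which of $k$ simulated systems has the largest mean. In the indifference-zone (IZ) formulation of Bechhofer (1954), a procedure must find that system with probability at least $1-\alpha$ whenever it leads all others by at least $\delta$. The fully sequential procedures of Paulson (1964) and Kim and Nelson (2001) track the cumulative difference between each pair of systems, and drop one of the two when the difference leaves a triangular region.

Control variates shrink this region by reducing the variance. Tsai and Nelson (2010) use linear controls whose coefficient is fixed after a preliminary stage. Tsai et al. (2023) introduce an adaptive procedure, $\mathcal{AFS}$, which keeps re-estimating the coefficient and also admits the nonlinear controls of Kim and Henderson (2007). Their Theorems 1 and 2 say that its probability of correct selection (PCS) is asymptotically at least $1-\alpha$ as $\delta\to0$.

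The earlier proofs of such results that we know share three steps:

1. A functional central limit theorem replaces the data by Brownian motion.
2. A continuity theorem transfers this convergence to the exit from the region.
3. A result for Brownian motion evaluates the limit.

This is the route of Kim and Nelson (2006), Luo et al. (2015), Tsai et al. (2017) and, for a different region, Toscano-Palmerin and Frazier (2015). Tsai et al. (2023) follow it through six lemmas. They take the second step from Kim et al. (2005) and the third from Fabian (1974). The usual exponential martingale bound is no substitute, because it loses a factor of two in the error probability.

In this paper, one calculation replaces all three steps. After scaling, the difference between two systems behaves like a random walk with unit drift and unit variance per unit time. The triangle closes at a time $2a$, where $a$ is a constant of the procedure. If the walk exits with time $s$ remaining, it is then near $-s/2$ or $s/2$. Let it continue until time $2a$. Its final position is approximately $\mathrm N(s/2,s)$ after a wrong decision and $\mathrm N(3s/2,s)$ after a correct one, while overall it is approximately $\mathrm N(2a,2a)$. These facts force the error probability to be $\frac12e^{-a}$, whatever the law of $s$. No limiting process has to be constructed.

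Several ingredients are classical. Splitting a terminal law at a passage time underlies the identity of Wald (1944), the limit theorems of Erdős and Kac (1946) and the first-passage equations of Peskir (2002). The constant $\frac12e^{-a}$ is the one in Fabian's formula, and our use of symmetry is akin to the likelihood ratio arguments of Lawing and David (1966). Comparing an adaptive estimator with its fixed-coefficient counterpart is done by Kim and Henderson (2007) and Tsai et al. (2023). What we believe is new is that the single normal law at the tip determines the error probability, and that this removes the need for path-space arguments.

Section 2 gives the model, Section 3 states the procedure and the two theorems, and Section 4 concludes. Appendix A contains the proof. Appendix B treats zero residual variance, a case that the original proof does not reach. Numbered items of Tsai et al. (2023) refer to their manuscript of May 1, 2022.

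## 2 Preliminaries

Replication $j$ of system $i\in\{1,\dots,k\}$ yields an output $Y_{ij}$ and a control vector $\mathbf C_{ij}$. These pairs are i.i.d. in $j$ and independent across $i$. The output has mean $\theta_i$ and variance $\sigma_i^2<\infty$, and
$$\theta_1-\delta\ge\theta_2\ge\dots\ge\theta_k .$$
The means may vary with $\delta$ in any way that respects these inequalities. As in the original proof, the law of $(Y_{ij}-\theta_i,\mathbf C_{ij})$ does not depend on $\delta$.

A control variate is a mean-zero variable $f_i(\mathbf C_{ij},\boldsymbol\beta)$. An updating rule computes a coefficient $\widehat{\boldsymbol\beta}_i(r)$ from the first $r$ replications. The two rules below see the outputs only through sample variances and covariances, so they do not depend on $\theta_i$. Each has a limit $\boldsymbol\beta_i^*$, and we call
$$\xi_i^2=\mathrm{Var}\,[Y_{ij}-f_i(\mathbf C_{ij},\boldsymbol\beta_i^*)]$$
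the residual variance.

### 2.1 Linear Control Variates

Here $\mathbf C_{ij}$ has a known mean $\boldsymbol\mu_i$ and a finite nonsingular covariance matrix, and $f_i(\mathbf c,\boldsymbol\beta)=(\mathbf c-\boldsymbol\mu_i)^{\mathsf T}\boldsymbol\beta$. The regression rule is
$$\widehat{\boldsymbol\beta}_i(r)=\mathbf S_{\mathbf C_i}^{-1}(r)\,\mathbf S_{\mathbf C_iY_i}(r),$$
formed from the sample covariances and set to zero if $\mathbf S_{\mathbf C_i}(r)$ is singular. By the strong law of large numbers (SLLN), it converges almost surely to $\boldsymbol\beta_i^*=\mathrm{Var}[\mathbf C_{ij}]^{-1}\mathrm{Cov}[\mathbf C_{ij},Y_{ij}]$.

### 2.2 Nonlinear Control Variates

Here $f_i=f$ is a given function and the coefficient lies in a set $\mathbf B\subset\mathbb R^p$. The sample average approximation (SAA) rule returns a first-order critical point $\widehat{\boldsymbol\beta}_i(r)$ of the sample variance of $\{Y_{ij}-f(\mathbf C_{ij},\boldsymbol\beta):j\le r\}$. Let $\mathscr U$ be a bounded open set containing $\mathbf B$. The assumptions of Tsai et al. (2023) are as follows, with $\mathbf c$ ranging over the support of the controls.

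**Assumption 1.** For every $\boldsymbol\beta\in\mathscr U$, the variable $f(\mathbf C_{ij},\boldsymbol\beta)$ has mean zero and finite variance.

**Assumption 2.** $\mathbf B$ is compact, and $f(\mathbf c,\cdot)$ is continuously differentiable on $\mathscr U$.

**Assumption 3.** $f(\mathbf c,\cdot)$ has a Lipschitz constant $W(\mathbf c)$ on $\mathscr U$, with $\mathrm E[W^2(\mathbf C_{ij})]<\infty$.

**Assumption 4.** As $r\to\infty$, $\widehat{\boldsymbol\beta}_i(r)$ converges almost surely to a constant $\boldsymbol\beta_i^*\in\mathbf B$.

Tsai et al. (2023) word Assumption 4 as a requirement that a local solver start near $\boldsymbol\beta_i^*$. They identify it with convergence of the coefficient in the discussion after their Theorem 2, and that convergence is a hypothesis of their Lemma 1. We have stated it in the form in which they use it.

In both the linear and the nonlinear case, $f_i(\mathbf C_{ij},\boldsymbol\beta)$ is centered and square integrable, and
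$$|f_i(\mathbf c,\boldsymbol\beta)-f_i(\mathbf c,\boldsymbol\beta_i^*)|\le W_i(\mathbf c)\,\|\boldsymbol\beta-\boldsymbol\beta_i^*\|,\qquad \mathrm E[W_i^2(\mathbf C_{ij})]<\infty,\qquad \widehat{\boldsymbol\beta}_i(r)\xrightarrow{\text{a.s.}}\boldsymbol\beta_i^*. \tag{1}$$
In the linear case, take $W_i(\mathbf c)=\|\mathbf c-\boldsymbol\mu_i\|$. Appendix A uses no other property of the controls.

## 3 The Procedures

### 3.1 The Generic Adaptive Procedure

**Procedure 1** ($\mathcal{AFS}$; Tsai et al., 2023).

**Setup.** Choose $1-\alpha\in(1/k,1)$, $\delta>0$, a first-stage size $n_0\ge2$ and an updating interval $L\ge1$. Put $a=-\log[2\alpha/(k-1)]$, which is positive.

**Observations.** For $j\le n_0$, the control term is zero and $\widehat\theta_{ij}=Y_{ij}$. For $j>n_0$,
$$\widehat\theta_{ij}=Y_{ij}-f_i(\mathbf C_{ij},\boldsymbol\beta_{ij}),$$
where $\boldsymbol\beta_{ij}=\widehat{\boldsymbol\beta}_i(r)$ for the largest $r<j$ among $n_0,n_0+L,n_0+2L,\dots$. Let $\bar\theta_i(r)$ and $S_i^2(r)$ be the sample mean and sample variance of $\widehat\theta_{i1},\dots,\widehat\theta_{ir}$.

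**Elimination.** Say that $h$ *beats* $i$ at round $r\ge n_0$ if
$$\bar\theta_i(r)-\bar\theta_h(r)<\min\Big\{0,\ -\frac a\delta\cdot\frac{S_i^2(r)+S_h^2(r)}r+\frac\delta2\Big\}. \tag{2}$$
At each round $r=n_0,n_0+1,\dots$, remove every system beaten by a system that was in contention at the start of the round.

**Stopping.** When one system remains, select it.

### 3.2 Validity with Linear Control Variates

**Theorem 1.** *In the model of Sections 2 and 2.1, let $n_0\to\infty$ and $\delta^2n_0\to0$ as $\delta\to0$. Then $\mathcal{AFS}$ with the regression rule satisfies*
$$\liminf_{\delta\to0}\ \Pr\{\text{the procedure stops and selects system }1\}\ge1-\alpha. \tag{3}$$

### 3.3 Validity with Nonlinear Control Variates

**Theorem 2.** *In the model of Sections 2 and 2.2, suppose that Assumptions 1–4 hold and that $\xi_1^2+\xi_h^2>0$ for $h=2,\dots,k$. Let $n_0\to\infty$ and $\delta^2n_0\to0$ as $\delta\to0$. Then $\mathcal{AFS}$ with the SAA rule satisfies (3).*

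**Remark 1.** Tsai et al. (2023) require $\delta n_0\to0$, which implies our condition on $n_0$. They do not display the condition $\xi_1^2+\xi_h^2>0$, but their proof of both theorems needs it, since their Equation (13) divides by the square root of this quantity. Appendix B shows that Theorem 1 holds without it, and that it cannot be deleted from Theorem 2 as stated here.

## 4 Conclusions

Under the conditions of Theorems 1 and 2, the asymptotic PCS guarantee follows from the law of one random walk at one fixed time. The updating rule enters Appendix A only through the Lipschitz bound, the convergence of the coefficients, and their dependence on past data alone. The same proof therefore applies to any other rule with these properties, provided $\xi_1^2+\xi_h^2>0$ for all $h\ge2$.

# Appendix

## A Proofs of Theorems 1 and 2

Besides the SLLN, we use three textbook facts (Billingsley, 1986).

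- *Kolmogorov's inequality.* A square-integrable martingale with $M_0=0$ satisfies $\Pr\{\max_{r\le n}|M_r|>x\}\le \mathrm E[M_n^2]/x^2$.
- *Characteristic functions.* They determine laws, and $\mathrm E[e^{\mathrm it\zeta}]=1-t^2/2+o(t^2)$ as $t\to0$ if $\zeta$ has mean 0 and variance 1.
- *Helly's theorem.* Every sequence of laws on a compact subset of $\mathbb R^2$ has a weakly convergent subsequence.

Limits are taken as $\delta\to0$, and $o_p(1)$ denotes a term that tends to zero in probability. We give every system an infinite sequence of replications, so that (2) makes sense even for systems already removed.

Let $E_h$ be the event that system 1 beats $h$ at some round and is not beaten by $h$ at any earlier round. On $E_2\cap\dots\cap E_k$, system 1 is never removed, because it removes each $h$ before $h$ can beat it. On this event the procedure therefore stops and selects system 1. By the union bound, it suffices to show for each $h\ge2$ that
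$$\limsup\ \Pr\{E_h^c\}\le\tfrac12e^{-a}=\frac\alpha{k-1}. \tag{4}$$

Fix $h$ and put $v=\xi_1^2+\xi_h^2$. If $\sigma_1^2+\sigma_h^2=0$, system 1 beats $h$ at round $n_0$ and (4) is trivial. The case $v=0$ of Theorem 1 is in Appendix B. We thus assume that both quantities are positive, and set
$$\gamma=\delta^2/v,\qquad N=\lfloor 2a/\gamma\rfloor .$$
Define the actual errors and the errors under the limiting coefficient by
$$\widehat e_{ij}=\widehat\theta_{ij}-\theta_i,\qquad e_{ij}=Y_{ij}-\theta_i-f_i(\mathbf C_{ij},\boldsymbol\beta_i^*).$$
For each $i$, the $e_{ij}$ are i.i.d. with mean 0 and variance $\xi_i^2$.

**Lemma 1** (Freezing the Coefficient). *For each system $i$,*

*(a)* $\ \delta\max_{r\le N}\big|\sum_{j\le r}(\widehat e_{ij}-e_{ij})\big|=o_p(1)$;

*(b)* $\ S_i^2(r)=\frac{n_0}r\sigma_i^2+\big(1-\frac{n_0}r\big)\xi_i^2+o_p(1)$, *uniformly in $r\ge n_0$.*

*Proof.* Drop the index $i$, and write $d_j=\widehat e_j-e_j$ and $W_j=W(\mathbf C_j)$. For $j\le n_0$ we have $d_j=f(\mathbf C_j,\boldsymbol\beta^*)$. For $j>n_0$, (1) and $n_0\to\infty$ give
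$$|d_j|\le W_j\|\boldsymbol\beta_j-\boldsymbol\beta^*\|\le\eta W_j,\qquad\text{where }\ \eta=\sup_{j>n_0}\|\boldsymbol\beta_j-\boldsymbol\beta^*\|=o_p(1).$$

(a) Fix $\epsilon>0$, and replace $d_j$ by zero whenever $j>n_0$ and $\|\boldsymbol\beta_j-\boldsymbol\beta^*\|>\epsilon$. This changes nothing on $\{\eta\le\epsilon\}$. The new terms are martingale differences, because $\boldsymbol\beta_j$ depends only on earlier replications and $f(\mathbf C_j,\boldsymbol\beta)$ is centered for each $\boldsymbol\beta$. Kolmogorov's inequality gives
$$\Pr\Big\{\delta\max_{r\le N}\Big|\sum_{j\le r}d_j\Big|>x\Big\}\le\Pr\{\eta>\epsilon\}+\frac{\delta^2n_0\,\mathrm E[d_1^2]+2av\,\epsilon^2\,\mathrm E[W_1^2]}{x^2}.$$
Let $\delta\to0$ and then $\epsilon\to0$.

(b) For $q=1,2$ and $r\ge n_0$,
$$\sum_{j\le r}\widehat e_j^{\,q}=\sum_{j\le n_0}(Y_j-\theta)^q+\sum_{j\le r}e_j^q-\sum_{j\le n_0}e_j^q+R_q,$$
where $|R_1|\le\eta\sum_{j\le r}W_j$ and $|R_2|\le\eta\sum_{j\le r}W_j(2|e_j|+\eta W_j)$. Since $n_0\to\infty$, the SLLN shows that, uniformly in $r\ge n_0$, each of the three sums on the right equals its expectation plus $r\,o_p(1)$, and $R_q=r\,o_p(1)$. Substitute into
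$$S^2(r)=\frac r{r-1}\Big[\frac1r\sum_{j\le r}\widehat e_j^{\,2}-\Big(\frac1r\sum_{j\le r}\widehat e_j\Big)^2\Big].\qquad\square$$

We now scale the comparison. Let
$$X_r=\gamma r+\frac\delta v\sum_{j\le r}(\widehat e_{1j}-\widehat e_{hj}),\qquad b_r=\max\Big\{0,\ a\,\frac{S_1^2(r)+S_h^2(r)}v-\frac{\gamma r}2\Big\}.$$
Define $U_r$ like $X_r$, with $e$ in place of $\widehat e$. Then $U$ is a random walk with steps $\gamma+\sqrt\gamma\,\zeta_r$, where the $\zeta_r=(e_{1r}-e_{hr})/\sqrt v$ are i.i.d. with mean 0, variance 1 and a law free of $\delta$.

Let $\tau$ be the first $r\in[n_0,N]$ with $|X_r|>b_r$, and let $\tau=N$ if there is none. Put
$$s=2a-\gamma\tau\in[0,2a],\qquad \kappa=\begin{cases}3/2&\text{if }X_\tau>b_\tau,\\ 1/2&\text{otherwise.}\end{cases}$$
Multiplying (2) by $\delta r/v$ shows that, with $D_r=\delta r[\bar\theta_1(r)-\bar\theta_h(r)]/v$, system 1 beats $h$ when $D_r>b_r$ and is beaten by $h$ when $D_r<-b_r$. Since $\theta_1-\theta_h\ge\delta$, we have $D_r\ge X_r$. Hence, for every configuration of the means,
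$$\{\kappa=3/2\}\subset E_h. \tag{5}$$

**Lemma 2** (Position at the Stopping Time). $\ U_\tau=(\kappa-1)s+o_p(1)$.

*Proof.* By Lemma 1(a), $\max_{r\le N}|X_r-U_r|=o_p(1)$, so it suffices to treat $X_\tau$. The largest of the first $N$ steps of $U$, and hence of $X$, is $o_p(1)$, because
$$N\Pr\{\sqrt\gamma\,|\zeta_1|>x\}\le 2ax^{-2}\,\mathrm E\big[\zeta_1^2;\ \sqrt\gamma\,|\zeta_1|>x\big]\to0 .$$

Let $m=\lceil\sqrt{n_0}/\delta\rceil$, so that $n_0/m\to0$ and $\gamma m\to0$. Kolmogorov's inequality, applied to $U_r-\gamma r$, gives $\max_{r\le m}|X_r|=o_p(1)$. By Lemma 1(b),
$$\min_{n_0\le r\le m}b_r\ge a\min\{1,(\sigma_1^2+\sigma_h^2)/v\}-o_p(1).$$
Therefore $\Pr\{\tau>m\}\to1$.

Lemma 1(b) also gives $b_r=a-\gamma r/2+o_p(1)$ uniformly in $m\le r\le N$. So $b_{\tau-1}$ and $b_\tau$ both equal $s/2+o_p(1)$. Since $|X_{\tau-1}|\le b_{\tau-1}$ and the steps are small, $|X_\tau|\le s/2+o_p(1)$.

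If an exit occurs, then also $|X_\tau|>b_\tau$, and $X_\tau$ has the sign of $\kappa-1=\pm\frac12$. This gives the claim. If no exit occurs, then $s<\gamma$, and both $X_\tau$ and $(\kappa-1)s$ are $o_p(1)$. $\square$

The constant in (4) comes from the next lemma.

**Lemma 3** (A Mixture of Normal Laws). *Let $\kappa\in\{1/2,3/2\}$ and $s\ge0$ be any random variables, and let $Z$ be standard normal and independent of $(\kappa,s)$. If $\kappa s+\sqrt s\,Z$ has the law $\mathrm N(2a,2a)$, then $\Pr\{\kappa=1/2\}=\frac12e^{-a}$.*

*Proof.* The normal law has no atom, so $s>0$ almost surely. Let $\varphi_t$ be the $\mathrm N(0,t)$ density. The $\mathrm N(ct,t)$ density is $e^{cy}e^{-c^2t/2}\varphi_t(y)$, which is $e^{cy}$ times an even function of $y$. Averaging over $(\kappa,s)$ gives, for almost every $y$,
$$e^{y/2}A(y)+e^{3y/2}B(y)=e^{y-a}\varphi_{2a}(y),$$
where
$$A(y)=\mathrm E\big[e^{-s/8}\varphi_s(y);\ \kappa=\tfrac12\big],\qquad B(y)=\mathrm E\big[e^{-9s/8}\varphi_s(y);\ \kappa=\tfrac32\big]$$
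are even. Divide by $e^y$, and write the result at $y$ and at $-y$:
$$e^{-y/2}A(y)+e^{y/2}B(y)=e^{-a}\varphi_{2a}(y)=e^{y/2}A(y)+e^{-y/2}B(y).$$
Thus $A=B$ and $2\cosh(y/2)A(y)=e^{-a}\varphi_{2a}(y)$ almost everywhere. Since $A$ is even,
$$\Pr\{\kappa=\tfrac12\}=\int e^{y/2}A(y)\,dy=\int\cosh(y/2)A(y)\,dy=\tfrac12e^{-a}.\qquad\square$$

*Proof of Theorems 1 and 2.* Fix $\lambda\in\mathbb R$, and put $\psi=\mathrm i\lambda-\lambda^2/2$. One step of $U$ has characteristic function
$$\phi=\mathrm E[e^{\mathrm i\lambda U_1}]=e^{\gamma\psi}+o(\gamma).$$
Both $\phi$ and $e^{\gamma\psi}$ have modulus at most 1, so
$$\max_{n\le N}|\phi^n-e^{n\gamma\psi}|\le N\,|\phi-e^{\gamma\psi}|\to0 .$$
The event $\{\tau=r\}$ depends only on the first $r$ replications, which are independent of $U_N-U_r$. Summing over $r$ gives
$$\phi^N=\mathrm E[e^{\mathrm i\lambda U_N}]=\mathrm E\big[e^{\mathrm i\lambda U_\tau}\phi^{N-\tau}\big].$$
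Now $\gamma N=2a+O(\gamma)$ and $\gamma(N-\tau)=s+O(\gamma)$. Lemma 2 and bounded convergence therefore yield
$$\mathrm E\big[e^{\mathrm i\lambda\kappa s-\lambda^2s/2}\big]\longrightarrow e^{2a\mathrm i\lambda-a\lambda^2}. \tag{6}$$

The pair $(\kappa,s)$ lies in the compact set $\{1/2,3/2\}\times[0,2a]$. So every sequence $\delta\to0$ has a subsequence along which it converges in law, say to $(\kappa',s')$. By (6), $\kappa's'+\sqrt{s'}Z$ has the characteristic function of $\mathrm N(2a,2a)$. Lemma 3 gives $\Pr\{\kappa'=1/2\}=\frac12e^{-a}$.

This value does not depend on the subsequence, so $\Pr\{\kappa=1/2\}\to\frac12e^{-a}$. Together with (5), this proves (4). $\square$

## B Zero Residual Variance

This appendix concerns only pairs with $\xi_1=\xi_h=0$ and $\sigma_1^2+\sigma_h^2>0$.

*Proof of (4) in the linear case.* For $i=1,h$, the output is an exact affine function of the controls. So $\widehat{\boldsymbol\beta}_i(r)=\boldsymbol\beta_i^*$ once $\mathbf S_{\mathbf C_i}(r)$ is nonsingular. With probability tending to one, we then have $\widehat e_{1j}=\widehat e_{hj}=0$ for all $j>n_0$. On this event system 1 eventually beats $h$. Put
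$$M=\sum_{j\le n_0}(\widehat e_{1j}-\widehat e_{hj}),\qquad Q=(n_0-1)[S_1^2(n_0)+S_h^2(n_0)].$$
Sums of squared deviations are nondecreasing in $r$, so $S_1^2(r)+S_h^2(r)\ge Q/r$. If $h$ beats system 1 at some round $r$, then (2) gives
$$M<-\frac{aQ}{\delta r}-\frac{\delta r}2\le-\sqrt{2aQ}.$$
By the central limit theorem and the SLLN, the probability that $M<-\sqrt{2aQ}$ tends to $\Pr\{Z<-\sqrt{2a}\}\le\frac12e^{-a}$. $\square$

The same argument covers the SAA rule if, almost surely, it returns exactly $\boldsymbol\beta_i^*$ for all large $r$. The following example shows that mere convergence of the chosen critical points is not enough.

**Example.** Take $k=2$, $L=1$ and $Y_{2j}=C_{2j}=0$, with system 2 always using the coefficient 0. Let $Y_{1j}=\delta+C_j$, where $C_j=\pm1$ with equal probability. On $\mathbf B=[0,1]$, let
$$f(c,\beta)=c\,(1-u(\beta)),\qquad u(\beta)=\beta^4\sin^2\frac{\pi}{2\beta},\qquad u(0)=0 .$$
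Assumptions 1–3 hold, and $f(\cdot,1)=0$. The SAA objective of system 1 is a multiple of $u^2$. Its critical points thus include 0 and a sequence $z_n\downarrow0$ of local maximizers with $u(z_n)>0$.

Start from $T_1=2$. Given $T_n$, define for $r\ge T_n$
$$M_r=\sum_{j\le T_n}C_j+u(z_n)\sum_{T_n<j\le r}C_j,\qquad V_r=T_n+u(z_n)^2(r-T_n).$$
The first $r\ge T_n$ with $M_r<-2\sqrt{aV_r}$, call it $\rho_n$, is almost surely finite by the law of the iterated logarithm. Choose in turn:

- an integer $T_n'\ge T_n$ with $\Pr\{\rho_n\le T_n'\}\ge1-1/n$;
- a number $\delta_n\le1/(nT_n)$, smaller than its predecessors and small enough for the estimates below;
- an integer $T_{n+1}>T_n'+2+\sqrt{2aT_n'}/\delta_n$.

Let the rule return $z_n$ when $T_n\le r<\min(\rho_n,T_n')$, and 0 otherwise. Then Assumption 4 holds with $\beta_1^*=0$, and $\xi_1=\xi_2=0$. Setting $n_0(\delta)=T_n$ for $\delta_{n+1}<\delta\le\delta_n$ gives $n_0\to\infty$ and $\delta n_0\to0$.

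Take $\delta=\delta_n$. With probability tending to one, $\rho_n\le T_n'$ and $C_1,\dots,C_{T_n}$ are not all equal. On this event, up to round $T_n'$ we have $S_1^2(r)\ge2/T_n'$ and $|\bar\theta_1(r)|\le1+\delta$. So neither system is beaten by then if $\delta_n$ is small.

Write $M=M_{\rho_n}$ and $V=V_{\rho_n}\in[2,T_n']$. For $\rho_n\le r\le T_{n+1}$,
$$r\bar\theta_1(r)=M+\delta r,\qquad S_1^2(r)\le V/(r-1).$$
For small $\delta_n$, the round $r^*=\lceil\sqrt{2aV}/\delta\rceil+1$ lies in $(T_n',T_{n+1})$, and $M+\delta r<0$ for all $r\le r^*$. Hence system 2 is not beaten up to round $r^*$. At that round the right side of (2) is zero, so system 1 is beaten. The PCS therefore tends to zero along $\delta_n$.
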